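# AN EXAMPLE OF POSTERIOR ESCAPE FROM SOBOLEV BALLS IN THE INVERSE SCATTERING PROBLEM WITH RANDOMLY TRUNCATED SIEVE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Kow and Wang obtained a logarithmic contraction rate for three-dimensional inverse medium scattering with a randomly truncated Gaussian wavelet prior. Their results are restricted to a Sobolev ball whose radius is a power of $\log N$, and their prior is attached to an arbitrary compact set $\mathcal K$ containing the support of the unknown. We show that this ball can lose all of its posterior mass. Our sets $\mathcal K$ are obtained by adding an explicit sequence of small balls to any given compact set. For a dense set of ground truths, including smooth ones, the posterior leaves even the ball of radius $\exp((\log N)^\gamma)$, for every $\gamma<2/3$. The associated estimator then converges to the homogeneous medium. Along a subsequence, the posterior of the scattering amplitude also misses the parametric rate by at least the same factor. We do not decide whether the unrestricted posterior is consistent in $L^2$.

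## 1. Introduction

The purpose of this paper is to show, by an example, a limit to the consistency theory of Furuya, Kow and Wang [FKW]. We keep their setting. Fix a bounded smooth domain $D\subset\mathbb R^3$ and a wave number $k>0$. For a refractive index $n\ge0$ that equals $1$ outside $D$, the total field $u_n=e^{ikx\cdot\theta}+u_n^{\rm sca}$ solves
$$\Delta u_n+k^2nu_n=0\quad\text{in }\mathbb R^3,\tag{1.1}$$
with $u_n^{\rm sca}$ outgoing. The scattering amplitude is defined by
$$u_n^{\rm sca}(x,\theta)=|x|^{-1}e^{ik|x|}u_n^\infty(x/|x|,\theta)+o(|x|^{-1}).$$
Put $G(n)=(\operatorname{Re}u_n^\infty,\operatorname{Im}u_n^\infty)$. The data $\mathcal D_N=(Y_i,X_i)_{i\le N}$ are
$$Y_i=G(n_0)(X_i)+\sigma W_i,\tag{1.2}$$
where the $X_i$ are uniform on $\mathbb S^2\times\mathbb S^2$, the $W_i$ are $N(0,I_2)$, and all are independent. One writes $n=\Phi\circ F$ and gives $F$ a Gaussian wavelet prior with regularity parameter $t>3/2$, truncated at a random level $J$. Only wavelets that meet a given compact set $\mathcal K\subset D$ are used.

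Giordano and Nickl [GN20] introduced this prior for the recovery of a diffusion coefficient. For sufficiently smooth truths they showed that the posterior stays in a fixed Sobolev ball [GN20, Lemma 12], and they deduced consistency. Giordano and Szabó [GS] recently obtained adaptive rates for other truncated series priors. Both works use stability estimates of Hölder or Lipschitz type. In inverse scattering the stability is logarithmic [HH01]. Gaussian priors and Gaussian sieve priors were treated in [FKW24].

For random truncation, [FKW] works on a slowly growing ball. With $\lambda_N\simeq\log N$ and $0<\alpha<t/(t+3)$, Theorem 3.1 there gives the rate $\lambda_N^{-\alpha/2}$ within the event
$$\|1-n\|_{H^t}\le c\lambda_N^{\alpha/10}.\tag{1.3}$$
For a radius $R_N\simeq\lambda_N^{\alpha/(10t)}$, set
$$A_N=\{\|F\|_{H^t}\le R_N\},\qquad Z_N=\Pi(A_N\mid\mathcal D_N),\qquad \bar F_N=E^\Pi[F\mathbb 1_{A_N}\mid\mathcal D_N].\tag{1.4}$$
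Theorem 3.2 of [FKW] bounds $\bar F_N-Z_NF_0$, and Corollary 3.3 of [FKW] states that $\Phi\circ\bar F_N-Z_Nn_0\to0$ in $L^2(D)$. The natural improvement is to prove that $Z_N\to1$, perhaps after combining a larger radius with a sharper stability estimate.

Neither [GN20] nor [FKW] assumes any regularity of $\mathcal K$. We show that in this generality the improvement is impossible. For our sets $\mathcal K$ and our truths, $Z_N\to0$ for every polylogarithmic radius, and even for $R_N=\exp((\log N)^\gamma)$ with $\gamma<2/3$. The analogue of [GN20, Lemma 12] is therefore false for scattering, and [FKW, Corollary 3.3] fails as stated. Theorems 3.1 and 3.2 of [FKW] are not contradicted. Our $\mathcal K$ has infinitely many components, and we make no such claim when $\mathcal K$ is, say, a ball.

The proof has two parts. First, few wavelets meet a small isolated component of $\mathcal K$. A localized stability estimate and a covering argument in the spirit of Mandache [Man01] then force $J\ge(\log N)^{2/3-o(1)}$.

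Second, for every $\mathcal K$ with interior, the data cannot keep the finest coefficients small once $J$ exceeds $(\log N)^\gamma$ with $\gamma>1/2$. Counting parameters does not prove this, because a single nonlinear measurement could determine a norm. We cancel the effect of the fine coefficients by a real perturbation of the coarse ones. Bonnet-Ben Dhia, Chesnel and Nazarov [BCN15] constructed invisible perturbations by a fixed point argument, for finitely many measurements with independent linearizations. Here the number of measurements grows and their linearizations may be dependent. We control the missing directions by the second Born term, with explicit bounds, much as in the second-order open mapping theorems of control theory [AS04, Chapter 20].

Section 2 fixes the model, Section 3 states the results, and Section 4 proves them. Appendix A contains the scattering estimates, and Appendix B treats the second Born term.

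## 2. The statistical model

Constants $C,c>0$ may depend on the fixed data of the problem. They never depend on $N$ or on the parameters $j,\nu,m,\varepsilon$ used below. We write $B_\varrho=B(0,\varrho)$, and $H^s_{\mathcal K}$ for the functions in $H^s(\mathbb R^3)$ supported in $\mathcal K$.

Let $\mathcal Y_m$ be the space of real harmonic polynomials of degree at most $m$, with the norm of $L^2(B_1)$. Its dimension is $(m+1)^2$. By Markov's inequality and the orthogonality of homogeneous parts,
$$\|H\|_{C^i(B_1)}\le C_i2^m\|H\|,\qquad \|H\|_{L^2(B_{1/2})}\ge2^{-m-2}\|H\|\qquad(H\in\mathcal Y_m).\tag{2.1}$$

Fix $M_0>1$, and let $\mathcal N$ be the set of measurable $n$ with $0\le n\le M_0$ and $n=1$ outside $D$. We use the link functions of [FKW].

**Definition 2.1.** A link function is a smooth map $\Phi:\mathbb R\to(0,M_0)$ with bounded derivatives of all orders, such that $\Phi(0)=1$ and $\Phi'(x)\ge c(1+|x|)^{-a}$ for some $a>1$.

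Put $\mathcal G(F)=G(\Phi\circ F)$. By (A.1) and (A.2) below,
$$\|\mathcal G(F)\|_\infty\le C,\qquad\|\mathcal G(F)-\mathcal G(F')\|_\infty\le C\|F-F'\|_{L^2}.\tag{2.2}$$
The posterior $\Pi(\cdot\mid\mathcal D_N)$ has density proportional to $e^{\ell_N(F)}$ with respect to the prior, where
$$\ell_N(F)=-\frac1{2\sigma^2}\sum_{i\le N}|Y_i-\mathcal G(F)(X_i)|^2 .$$
Convergence in probability and $O_P$ refer to the law of (1.2) with $n_0=\Phi\circ F_0$. The event $\Omega_N=\{\sum_i|Y_i|\le N^{3/2}\}$ has probability tending to one, and on it
$$|\ell_N(F)-\ell_N(F')|\le CN^{3/2}\|\mathcal G(F)-\mathcal G(F')\|_\infty.\tag{2.3}$$

## 3. Main results

Let $\{\Psi_{\ell r}\}_{\ell\ge-1}$ be an orthonormal basis of $L^2(\mathbb R^3)$ of sufficiently regular Daubechies wavelets. Let $\mathcal R_\ell$ index the wavelets of level $\ell$ whose support meets $\mathcal K$. Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $\mathcal K$. For $t>3/2$, the prior is the law of
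$$F=\chi\sum_{-1\le\ell\le J}\ \sum_{r\in\mathcal R_\ell}2^{-\ell t}F_{\ell r}\Psi_{\ell r},\qquad F_{\ell r}\overset{\rm iid}\sim N(0,1),\tag{3.1}$$
where $J$ is independent of the coefficients and
$$\Pr(J>j)=e^{-2^{3j}\log2^{3j}},\qquad\Pr(J=j)\gtrsim e^{-2^{3j}\log2^{3j}}.\tag{3.2}$$
We regard the prior and the posterior as joint laws of $J$ and the coefficients.

We use the following standard facts [GN21, Chapter 4]. At level $\ell$ the supports have diameter $O(2^{-\ell})$ and bounded overlap, and $\|\Psi_{\ell r}\|_\infty\le C2^{3\ell/2}$. The projection $P_j$ onto the levels $\ell\le j$ enlarges supports by at most $C2^{-j}$. For $0\le\beta\le t$ and $0<\kappa<1$,
$$\sum_{\ell,r}2^{2\ell\beta}\langle h,\Psi_{\ell r}\rangle^2\simeq\|h\|_{H^\beta}^2,\qquad\|h-P_jh\|_\infty\le C2^{-j\kappa}\|h\|_{C^\kappa}.\tag{3.3}$$

The first theorem assumes nothing about the truth.

**Theorem 3.1.** *Let $\mathcal K\subset D$ be compact with nonempty interior. Let $\max\{3/2,t-3/2\}<\beta\le t$ and $\gamma>1/2$. There is $A>0$ such that, for all large $N$, all data in $\Omega_N$ and all $j\ge A(\log N)^\gamma$,*
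$$\Pi\big(\|F\|_{H^\beta}\le e^{(\log N)^\gamma}\ \big|\ J=j,\ \mathcal D_N\big)\le\exp(-2^{2j}).$$

We now describe the example. Let $\mathcal K_0\subset D$ be any nonempty compact set. Choose $x_\infty\in D$ with $|x_\infty|>\max_{\mathcal K_0}|x|$; it may be arbitrarily close to $\mathcal K_0$. On a great circle of the sphere $|x|=|x_\infty|$ through $x_\infty$, let $x_\nu$ be the point at angle $1/\nu$ from $x_\infty$. Put
$$j_\nu=2^\nu,\quad\rho_\nu=2^{-j_\nu},\quad b_\nu=2^{\sqrt\nu},\quad L_\nu=\lceil j_\nu^{1/2}b_\nu\rceil,\quad\delta_\nu=\exp(-j_\nu^{3/2}b_\nu^4).$$
Note that $b_\nu=j_\nu^{o(1)}$, while $b_\nu$ grows faster than every power of $\nu$. Define
$$\mathcal K=\mathcal K_0\cup\{x_\infty\}\cup\bigcup_{\nu\ge\nu_0}I_\nu,\qquad I_\nu=\overline{B(x_\nu,\rho_\nu)}.\tag{3.4}$$
For $\nu\ne\nu'$ we have $|1/\nu-1/\nu'|\ge\frac12\min(\nu,\nu')^{-2}$. Hence, if $\nu_0$ is large, $\mathcal K$ is a compact subset of $D$ and
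$$(x-x_\nu)\cdot x_\nu/|x_\nu|\le-2\nu^{-5}\qquad\text{for }x\in\mathcal K\setminus I_\nu.\tag{3.5}$$

Fix $\phi\in C_c^\infty(B_1)$ with $\phi\ge0$ and $\phi=1$ on $B_{1/2}$. Let the $H_\nu$ be independent and uniform in the unit ball of $\mathcal Y_{L_\nu}$, and set
$$F_\sharp(x)=\sum_{\nu\ge\nu_0}\rho_\nu^{\,\nu}\,(\phi H_\nu)\Big(\frac{x-x_\nu}{\rho_\nu}\Big).\tag{3.6}$$
By (2.1), the series converges in every $C^i$, uniformly over all realizations. Thus $F_\sharp$ is smooth and supported in $\mathcal K$.

**Theorem 3.2.** *Let $\mathcal K$ be given by (3.4), and let $F_*\in H^t_{\mathcal K}$. For almost every realization of $F_\sharp$, the truth $F_0=F_*+F_\sharp$ has the following property. For all $0<\gamma<2/3$ and $\max\{3/2,t-3/2\}<\beta\le t$,*
$$\Pi\big(\|F\|_{H^\beta}\le e^{(\log N)^\gamma}\ \big|\ \mathcal D_N\big)=O_P\big(\exp(-e^{(\log N)^\gamma})\big)\qquad\text{as }N\to\infty.$$

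The truth is smooth whenever $F_*$ is. Since $F_*$ is arbitrary, such truths are prevalent in the sense of [HSY92], and hence dense, in $H^s_{\mathcal K}$ for every $s\ge t$.

**Corollary 3.3.** *Let $\mathcal K$ and $F_0$ be as in Theorem 3.2. In (1.4), take any radii $R_N\le e^{(\log N)^\gamma}$ with $0<\gamma<2/3$. Then, in probability,*
$$Z_N\to0,\qquad\|\bar F_N\|_{H^t}\to0,\qquad\|\Phi\circ\bar F_N-Z_Nn_0\|_{L^2(D)}\to|D|^{1/2}.$$
*If $t>9/5$, the posterior probability of (1.3) also tends to zero.*

The last theorem concerns the scattering amplitude. This can be estimated in $L^2$ at the rate $N^{-1/2}(\log N)^2$, uniformly over $\mathcal N$. Indeed, truncating its spherical harmonic expansion at degree $m=\lceil\log N\rceil$ costs $O(2^{-m})$, as in the proof of Lemma A.1, and each of the $O(m^4)$ empirical coefficients has variance $O(1/N)$. In our example the posterior attains no rate of this form.

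**Theorem 3.4.** *Let $\mathcal K$ and $F_0$ be as in Theorem 3.2. There is a sequence of sample sizes $N\to\infty$ along which, for every $0<\gamma<2/3$,*
$$\Pi\big(\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}\le N^{-1/2}e^{(\log N)^\gamma}\ \big|\ \mathcal D_N\big)\to0\quad\text{in probability.}$$

## 4. Proof of theorems

We quote one contraction result.

**Proposition 4.1** ([FKW, Proposition 4.1], after [GN20, Theorem 19]). *Let $F_0\in H^t_{\mathcal K}$ and $\xi_N=N^{-t/(2t+3)}\log N$. If $C$ is large enough, then*
$$\Pi\big(\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}>C\xi_N\mid\mathcal D_N\big)=O_P(e^{-N\xi_N^2}).$$

The next proposition specifies the null set excluded in Theorem 3.2.

**Proposition 4.2.** *In the setting of Theorem 3.2, the following holds almost surely for all large $\nu$. Every $F$ of the form (3.1) with $J\le j_\nu$ and $\max|F_{\ell r}|\le\delta_\nu^{-12}$ satisfies $\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}>\delta_\nu$.*

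*Proof.* Fix a large $\nu$ and omit it from $j,\rho,b,L,\delta$. Put $\eta=\nu^{-5}$, $\tau=j^{3/2}b^3$ and
$$\Sigma=\{x:(x-x_\nu)\cdot x_\nu/|x_\nu|>-\eta\}.$$
Condition on all $H_{\nu'}$ with $\nu'\ne\nu$. Call a value of $H_\nu$ bad if some $F$ violates the conclusion, and call such an $F$ a witness. Adding zero coefficients, we may assume that $J=j$.

Consider a wavelet in (3.1) whose support meets $\Sigma$. By (3.5), its support meets $I_\nu$ or has diameter at least $\eta$. There are at most $Cj+C\eta^{-3}\le Cj$ such wavelets. Divide the range of each of their coefficients into intervals of length $\delta^2$. This sorts the possible witnesses into at most $\delta^{-Cj}$ classes. Since $t>3/2$, two members of one class satisfy $|\Phi\circ F-\Phi\circ F'|\le C\delta^2\le\delta$ on $\Sigma$.

Suppose that two bad values have witnesses in the same class. Let $H$ be the difference of these values, and let $n_0,n_0'$ be the corresponding true indices. By the mean value theorem,
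$$(n_0-n_0')(x_\nu+\rho y)=\rho^\nu g(y)\phi(y)H(y),\qquad c\le g\le C.$$
Theorem A.2 and (2.1) give
$$c\rho^\nu4^{-L}\|H\|^2\le\big(C\rho^{\nu+1/2}2^L\|H\|+e^{-\tau\eta/2}\big)\|H\|.$$
Since $L=o(j)$ and $\nu j=o(\tau\eta)$, it follows that $\|H\|\le e^{-\tau\eta/4}$.

The bad values are therefore covered by $\delta^{-Cj}$ balls of this radius, in dimension $(L+1)^2\ge jb^2$. Their probability is at most
$$\exp\big(Cj^{5/2}b^4-\tfrac14\eta j^{5/2}b^5\big)\le e^{-j}.$$
The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Theorem 3.1.** Put $M=e^{(\log N)^\gamma}$ and $\varepsilon=M^{-a-2}$. Fix a ball $B(x_0,r_0)\subset\mathcal K$ with $k^2M_0r_0^2\le1$. Choose $\kappa,\vartheta\in(0,1)$ with $\kappa<\beta-3/2$ and $\gamma(1+\vartheta)>1$. Let $j_*$ be the least integer with $2^{-\kappa j_*}\le\varepsilon^9$. Then $2^{j_*}\le M^C$, and $j>j_*$ if $A$ is large. No constant below depends on $A$.

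Let $\mathbf c$ be the vector of coefficients of levels $\ell\le j_*$. Its dimension is at most $M^C$. Let $\mathbf z\in\mathbb R^d$ collect the coefficients of the level $j$ wavelets supported in $B(x_0,\varepsilon)$, so that $d\simeq\varepsilon^32^{3j}$. We condition on all remaining coefficients and write $F=F(\mathbf c,\mathbf z)$. In Steps 1 and 2 we fix such an $F$ with $\|F\|_{H^\beta}\le M$.

*Step 1: bounds on the coefficients.* Since $\chi=1$ on $B(x_0,\varepsilon)$, (3.3) gives
$$|\mathbf z|\le CM2^{j(t-\beta)}.\tag{4.1}$$
We can also arrange that $|\mathbf c|\le M^C$, without changing $F$. Choose $\ell_0$ so that $\chi=1$ on the support of every wavelet in (3.1) of level above $\ell_0$. Write $F=\chi f_0+f_1$, where $f_0$ contains the levels up to $\ell_0$.

The function $f_0$ lies in a fixed finite-dimensional space. We may take it orthogonal to the kernel of multiplication by $\chi$ on that space. Then
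$$\|f_0\|_{L^2}^2\le C\int\chi f_0^2=C\langle F,f_0\rangle.$$
Thus $\|f_0\|_{L^2}+\|f_1\|_{L^2}\le CM$, and $|\mathbf c|\le C2^{j_*t}M\le M^C$.

*Step 2: changing the fine coefficients.* We claim that for each $\mathbf z'\in[-1,1]^d$ there is $\mathbf c'$ with
$$|\mathbf c'|\le M^C,\qquad\|\mathcal G(F(\mathbf c',\mathbf z'))-\mathcal G(F)\|_\infty\le N^{-2}.\tag{4.2}$$
Let $(w_\omega)$ be the family given by Theorem A.4 for $n=\Phi\circ F$. We have $\|F\|_{C^\kappa}\le CM$, and $\Phi'\ge cM^{-a}$ on $[-CM-1,CM+1]$. Hence
$$h_\omega=\Phi^{-1}(n+w_\omega)-F$$
is well defined and supported in $B(x_0,\varepsilon/2)$. It satisfies $\|h_\omega\|_\infty\le1$ and $\|h_\omega\|_{C^\kappa}\le CM^{a+1}\le\varepsilon^{-1}$. Define
$$F_\omega=F+P_{j_*}h_\omega+2^{-jt}\sum_r(z_r'-z_r)\Psi_{jr}.$$

Every wavelet occurring in $P_{j_*}h_\omega$ meets $\mathcal K$. Moreover, $F_\omega-F$ is supported in $B(x_0,\varepsilon)$, where $\chi=1$. Therefore $F_\omega=F(\mathbf c_\omega,\mathbf z')$ with $|\mathbf c_\omega|\le M^C$. By (3.3) and (4.1),
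$$\|F_\omega-F-h_\omega\|_\infty\le C\varepsilon^8+CM2^{-j(\beta-3/2)}\le C\varepsilon^8.$$
So the continuous family $n_\omega=\Phi\circ F_\omega$ satisfies the hypotheses of Theorem A.4. Since $\gamma(1+\vartheta)>1$, that theorem gives (4.2).

*Step 3: comparison of masses.* By (2.2), (2.3) and (4.2), we have $\ell_N(F(\mathbf c'',\mathbf z'))\ge\ell_N(F)-1$ whenever $|\mathbf c''-\mathbf c'|\le N^{-2}$. This ball has Gaussian measure at least $\exp(-M^C)$. The cube $[-1,1]^d$ has Gaussian measure at least $2^{-d}$. By Fubini's theorem, the integral of $e^{\ell_N}$ over $(\mathbf c,\mathbf z)$ is at least $e^{\ell_N(F)}2^{-d}\exp(-M^C)$.

Thus the density of the conditional posterior with respect to the prior is at most $2^d\exp(M^C)$ on $\{\|F\|_{H^\beta}\le M\}$. By (4.1) and the volume of Euclidean balls, this event has conditional posterior probability at most
$$2^d\exp(M^C)\big(CM2^{j(t-\beta)}d^{-1/2}\big)^d.$$
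Recall that $t-\beta<3/2$. For large $A$ the last bracket is at most $e^{-3}$, and $d\ge\max\{2^{2j},M^C\}$. The probability is then at most $e^{-d}\le\exp(-2^{2j})$. We conclude by integrating over the remaining coefficients. ∎

**Proof of Theorem 3.2.** Fix $F_0$ for which Proposition 4.2 holds. For large $N$, choose $\nu$ with $\delta_{\nu+1}<N^{-1/4}\le\delta_\nu$. Since $\log\delta_{\nu+1}/\log\delta_\nu\to2^{3/2}<3$, we have
$$N\le\delta_\nu^{-12},\qquad j_\nu=(\log N)^{2/3-o(1)}.$$
If $J\le j_\nu$, then either $\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}>N^{-1/4}$, or some coefficient exceeds $N$ in modulus.

Proposition 4.1 controls the first event, because $\xi_N=o(N^{-1/4})$. The second event, intersected with $\{J\le j_\nu\}$, has prior probability at most $C2^{3j_\nu}e^{-N^2/2}$. By (2.3), its posterior probability on $\Omega_N$ is larger by a factor of at most $e^{CN^{3/2}}$. Hence
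$$\Pi(J\le j_\nu\mid\mathcal D_N)=O_P(\exp(-N^c)).$$
It suffices to treat $1/2<\gamma<2/3$. For large $N$, Theorem 3.1 then applies to every $j>j_\nu$, and $2^{2j}\ge e^{(\log N)^\gamma}$ for these $j$. This proves the theorem. ∎

**Proof of Corollary 3.3.** Theorem 3.2 gives $Z_N\to0$ and $\|\bar F_N\|_{H^t}\le R_NZ_N\to0$. Thus $\Phi\circ\bar F_N\to1$ uniformly, and the third limit follows.

For the last assertion, [FKW, Theorem 3.1] allows us to intersect (1.3) with $\{\|n-n_0\|_{L^2}\le\lambda_N^{-\alpha/2}\}$. On this intersection, interpolation gives
$$\|n-n_0\|_\infty\le C\lambda_N^{-\frac\alpha2(1-\frac3{2t})+\frac\alpha{10}\cdot\frac3{2t}},$$
which tends to zero when $t>9/5$. So $n$ takes its values in a fixed compact subinterval of $\Phi(\mathbb R)$. Moser's composition estimate yields $\|F\|_{H^t}\le C\|1-n\|_{H^t}$, and Theorem 3.2 applies again. ∎

**Proof of Theorem 3.4.** We compare prior masses, as in [Cas08]. Let
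$$\mathcal B_j=\Big\{J\le j,\ \sum F_{\ell r}^2\le j^22^{3j}\Big\},\qquad e_j=\min_{\mathcal B_j}\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}.$$
The sequence $e_j$ is nonincreasing. Proposition 4.2, used with $j_{\nu-1}<j\le j_\nu$, gives $e_j\ge\exp(-j^{3/2+o(1)})$.

Put $j'=j+\lceil j^{1/4}\rceil$. There are infinitely many $j$ with $e_{j'}\ge2^{-j/2}e_j$, since otherwise iteration would give $e_j\le\exp(-cj^{7/4})$. For these $j$, take $N=\lceil2^{3j}e_j^{-2}\rceil$. Then $N\to\infty$ and $j\ge(\log N)^{2/3-o(1)}$.

Let $\mathcal U$ be the event that $J=j$ and that the coefficients lie within Euclidean distance $ce_j$ of those of a minimizer. By (2.2), $\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}\le2e_j$ on $\mathcal U$. There are $O(2^{3j})$ coefficients, so (3.2) gives $\Pi(\mathcal U)\ge\exp(-Cj^22^{3j})$.

On $\mathcal U$, the mean and the variance of $\ell_N(F_0)-\ell_N(F)$ are $O(Ne_j^2)=O(2^{3j})$. Jensen's and Chebyshev's inequalities, as in [GGV00, Lemma 8.1], show that with probability tending to one
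$$\int e^{\ell_N(F)-\ell_N(F_0)}\,d\Pi\ge\exp(-Cj^22^{3j}).$$
By (3.2) and the chi-square tail bound, $\Pi(\mathcal B_{j'}^c)\le2\exp(-2^{3j'})$. Likelihood ratios have mean one, and $j^22^{3j}=o(2^{3j'})$. Markov's inequality therefore gives $\Pi(\mathcal B_{j'}^c\mid\mathcal D_N)\to0$. Finally, on $\mathcal B_{j'}$,
$$\|\mathcal G(F)-\mathcal G(F_0)\|_{L^2}\ge2^{-j/2}e_j\ge2^jN^{-1/2}.\qquad∎$$

## Appendix A. Inverse scattering problem

### A.1. Forward problem

For $n\in\mathcal N$ put $q_n=k^2(n-1)$. Let $\Xi$ be the outgoing fundamental solution of $-(\Delta+k^2)$. For $f\in L^2(D)$, the outgoing solution of $(\Delta+k^2n)w=-f$ satisfies
$$\|w\|_{L^\infty(\mathbb R^3)}\le C\|f\|_{L^2(D)},\tag{A.1}$$
uniformly in $n\in\mathcal N$. This follows from [FKW, (A.5)] and the identity $w=\Xi*(f+q_nw)$.

An *incident field* is a solution of $(\Delta+k^2)v=0$ near $\overline D$. Its total field $u_n[v]$ solves $u=v+\Xi*(q_nu)$. Define $S_n(v,v')=\int q_nu_n[v]\,v'$. By (A.1), this form is uniformly bounded in the norm of $L^2(D)$. The symmetry of $\Xi$ shows that $S_n$ is symmetric and that
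$$(S_n-S_{n'})(v,v')=\int(q_n-q_{n'})\,u_n[v]\,u_{n'}[v'].\tag{A.2}$$
Also $4\pi u_n^\infty(\theta',\theta)=S_n(e^{ik\theta\cdot x},e^{-ik\theta'\cdot x})$.

The following passage from far fields to near fields is standard; compare [HH01].

**Lemma A.1.** *Let $\overline D\subset B_R$, $n,n'\in\mathcal N$ and $m\ge2$. If $v,v'$ solve the Helmholtz equation in $B_{2R}$ and have norm at most one in $L^2(B_{2R})$, then*
$$|(S_n-S_{n'})(v,v')|\le C2^{-m}+m^{Cm}\|G(n)-G(n')\|_{L^2}.$$

*Proof.* Expand $v$ and $v'$ in spherical waves, which are orthogonal on every ball centred at $0$, and truncate at degree $m$. The spherical Bessel function of order $l$ equals $x^l(1+O(1/l))/(2l+1)!!$, uniformly for bounded $x$. Hence the truncation errors are $O(2^{-m})$ in $L^2(B_R)$. By the Funk–Hecke formula, the truncated sums are superpositions of plane waves whose densities have norm at most $m^{Cm}$ in $L^2(\mathbb S^2)$. ∎

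### A.2. Inverse problem

The next estimate says that a change on $I_\nu$ cannot be imitated by a change behind the plane $\partial\Sigma$. We use the notation of the proof of Proposition 4.2.

**Theorem A.2.** *Let $\nu$ be large. Let $n_0,n_0'\in\mathcal N$ equal $1$ outside $\mathcal K$ and agree outside $I_\nu$. Suppose that $n_1,n_1'\in\mathcal N$ satisfy*
$$\|G(n_1)-G(n_0)\|_{L^2}\le\delta,\qquad\|G(n_1')-G(n_0')\|_{L^2}\le\delta,\qquad|n_1-n_1'|\le\delta\ \text{ on }\Sigma.$$
*Then, for every $H\in\mathcal Y_L$,*
$$\Big|\int_{B_1}(n_0-n_0')(x_\nu+\rho y)H(y)\,dy\Big|\le\big(\rho^{1/2}\|n_0-n_0'\|_\infty+e^{-\tau\eta/2}\big)\|H\|.$$

*Proof.* Assume that $\|H\|=1$. After a rigid motion, $x_\nu=0$, $\Sigma=\{x_3>-\eta\}$, and $\overline D\subset B_R$ with $R=1+\operatorname{diam}D$. Put $T=j^{3/2}b^2$. Then
$$T^{CL}=\rho^{-o(1)},\qquad Lj=o(T\eta),\qquad T=o(\tau\eta).\tag{A.3}$$
Call a quantity *negligible* if it is $O(e^{-C\tau})$ for every fixed $C$. The number $\delta=e^{-\tau b}$ is negligible. So is the bound of Lemma A.1 for the pairs $(n_0,n_1)$ and $(n_0',n_1')$, as one sees by taking $m=\lceil\tau b^{1/2}\rceil$. Write $q_i=q_{n_i}$ and $q_i'=q_{n_i'}$.

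*Step 1: a field that stays small behind the plane.* We use Hähner's periodic construction [Häh96]. Let $\zeta=(i\sqrt{\tau^2+k^2},0,\tau)$ and $Q=(-4R,4R)^3$. The functions $e^{i\xi\cdot x}$ with $\xi\in\frac\pi{4R}(\mathbb Z^3+(0,0,\frac12))$ form an orthogonal basis of $L^2(Q)$. On this basis, $\Delta+2\zeta\cdot\nabla$ acts by
$$p(\xi)=-|\xi|^2-2\sqrt{\tau^2+k^2}\,\xi_1+2i\tau\xi_3,\qquad|p(\xi)|\ge c\tau.$$

For $X\ge c\tau$, the condition $|p(\xi)|\le X$ allows $O(X/\tau)$ values of $\xi_3$. For each of them, $(\xi_1,\xi_2)$ lies in an annulus or disc of area $O(X)$ and radius $O(\tau+\sqrt X)$, which contains $O(X)$ lattice points. If $X\ge\tau^2$, the total count is also $O(X^{3/2})$. A dyadic summation gives
$$\sum_\xi|p(\xi)|^{-2}\le C\tau^{-1}\log\tau.$$
The inverse operator therefore has norm $O(1/\tau)$ on $L^2(Q)$, and norm $o(1)$ from $L^2(Q)$ to $L^\infty(Q)$.

A Neumann series now gives a solution $u_0=e^{\zeta\cdot x}(1+\psi)$ of $(\Delta+k^2n_0)u_0=0$ in $Q$, with $\|\psi\|_\infty\le1/2$. The interior gradient estimate on $B_{1/\tau}$ yields
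$$u_0=u_0(0)+O(\tau\rho)\ \text{ on }I_\nu,\qquad\tfrac12\le|u_0(0)|\le\tfrac32.\tag{A.4}$$
We have $u_0=u_{n_0}[v]$, where $v=u_0-\Xi*(q_0u_0)$ solves the Helmholtz equation in $Q$ and $|v|\le e^{C\tau}$.

Put $u_1=u_{n_1}[v]$. For $3R\le|x|<4R$,
$$(u_1-u_0)(x)=(S_{n_1}-S_{n_0})\big(v,\Xi(x-\cdot)\big).$$
So $u_1-u_0$ and its gradient are negligible there. Take $\chi_1\in C_c^\infty(B_{4R})$ equal to $1$ on $B_{3R}$, and let $W=e^{-\zeta\cdot x}\chi_1(u_1-u_0)$. Up to a negligible error,
$$(\Delta+2\zeta\cdot\nabla)W=-q_1W+(q_0-q_1)(1+\psi).$$
Since $W$ has compact support in $Q$, its Fourier expansion gives $\|W\|_{L^2}\le C\tau^{-1}(\|W\|_{L^2}+1)$. Hence
$$\|e^{-\tau x_3}u_1\|_{L^2(D)}\le C.\tag{A.5}$$

*Step 2: a field that reproduces $H$.* We construct an entire Helmholtz solution $v'$ such that
$$|v'(\rho y)-H(y)|\le\rho^{3/4}\ \ (|y|\le1),\qquad|v'|\le\rho\ \ (x_3\le-2\eta),\qquad|v'|\le e^{CT}\ \text{ on }B_{2R}.\tag{A.6}$$
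Let $\lambda=x_3+i(x_1\cos\varphi+x_2\sin\varphi)$. For $w>0$, the function $E_w=\exp(w\lambda-k^2\bar\lambda/(4w))$ solves the Helmholtz equation, and $|E_w|=\exp((w-k^2/(4w))x_3)$. For $l\le L$, set
$$v_{l,\varphi}=\rho^{-l}\frac{l!}{(2l)!}\sum_{s=0}^{2l}(-1)^s\binom{2l}{s}(T+s)^lE_{T+s}.$$
In $w^lE_w$, the Taylor coefficients in $(\lambda,\bar\lambda)$ of total degree at most $l$ are polynomials in $w$. They all have degree less than $2l$, except for the coefficient $w^{2l}/l!$ of $\lambda^l$. The finite difference removes all the others. Thus
$$v_{l,\varphi}(\rho y)=\lambda(y)^l+O(T^{CL}\rho)\qquad(|y|\le1).$$

By Whittaker's classical formula, for $|\mu|\le l$ the mean over $\varphi$ of $\lambda^le^{i\mu\varphi}$ is a multiple of the solid spherical harmonic of degree $l$ and order $\mu$. Its norm in $L^2(\mathbb S^2)$ is
$$\Big(\frac{4\pi}{2l+1}\Big)^{1/2}\frac{l!}{\sqrt{(l+\mu)!\,(l-\mu)!}}\ge C^{-L}.$$
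Hence $H=\sum_{l\le L}\int g_l(\varphi)\lambda^l\,d\varphi$ with $|g_l|\le C^L$. By (A.3), the function $v'=\sum_l\int g_l\,v_{l,\varphi}\,d\varphi$ satisfies (A.6).

Put $u_i'=u_{n_i'}[v']$. By (3.5) and (A.6), $\|q_0'v'\|_{L^2}\le C\rho$. So (A.1) gives
$$u_0'(\rho y)=H(y)+O(\rho^{3/4})\ \ (|y|\le1),\qquad\|u_1'\|_{L^2(D)}\le e^{CT}.\tag{A.7}$$

*Step 3: conclusion.* By (A.2) and Lemma A.1, the two integrals
$$\int(q_0-q_0')u_0u_0'\qquad\text{and}\qquad\int(q_1-q_1')u_1u_1'$$
differ by a negligible amount. In the second one, the contribution of $\Sigma$ is negligible. The rest is at most $Ce^{-\tau\eta+CT}$, by (A.5) and (A.7). By (A.4) and (A.7), the first integral equals
$$k^2\rho^3\int_{B_1}(n_0-n_0')(\rho y)\big(u_0(0)H(y)+O(\rho^{3/4})\big)\,dy.$$
The theorem now follows from (A.3). ∎

### A.3. Compensation of small perturbations

Fix $\vartheta\in(0,1)$ and a ball $O=B(x_0,r_0)\subset D$ with $k^2M_0r_0^2\le1$. In this subsection $\varepsilon$ is small, and
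$$L=\lceil(\log1/\varepsilon)^\vartheta\rceil,\qquad m=4L,\qquad\Lambda=e^{(\log L)^2}.$$
Thus $\Lambda^L=\varepsilon^{-o(1)}$, and $m^{Cm}\Lambda^{-L}\to0$ for every $C$.

Let $\Gamma$ denote convolution with $1/(4\pi|x|)$. Given $n\in\mathcal N$, let $\mathcal S$ be the Hilbert space of real solutions $u\in L^2(O)$ of (1.1) in $O$. Put $\mathsf Ru(y)=u(x_0+\varepsilon y)$. By interior regularity, $\mathsf R:\mathcal S\to L^2(B_1)$ is compact, with norm at most $C$.

The next lemma uses a discrete form of the doubling argument of [GL86].

**Lemma A.3.** *Let $\varepsilon$ be small, independently of $n$. If $u\in\mathcal S$ and $\|u\|\le\varepsilon^{-L}\|\mathsf Ru\|$, then $\operatorname{dist}(\mathsf Ru,\mathcal Y_m)\le4\Lambda^{-L}\|\mathsf Ru\|$.*

*Proof.* Assume that $u\ne0$. Let $\mu_i$ be the root mean square of $u$ on $O_i=B(x_0,\varepsilon\Lambda^i)$, and put $d_i=\max\{1,\mu_{i+1}/\mu_i\}$. Let $I$ be the largest integer with $\varepsilon\Lambda^I\le\varepsilon^{1/2}$. Then $\Lambda^I\ge\varepsilon^{-2/5}$, so
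$$\mu_I\le C\|u\|\le C\varepsilon^{-L}\mu_0\le\Lambda^{3LI}\mu_0.$$
Hence $d_i\le\Lambda^{3L}$ for some $i<I$.

For every $i<I$, the function $h_i=u-\Gamma(k^2nu\mathbb 1_{O_{i+1}})$ is harmonic in $O_{i+1}$, and $|u-h_i|\le C\varepsilon\mu_{i+1}$ there. The root mean square of a harmonic function on concentric balls is log-convex in the logarithm of the radius. If $i\ge1$ and $d_i\le2\Lambda^{3L}$, it follows that
$$\frac{\mu_{i-1}}{\mu_i}\ge\frac{(1-C\varepsilon d_i)^2}{(1+C\varepsilon)d_i}-C\varepsilon d_i,\qquad\text{and so}\qquad d_{i-1}\le(1+\varepsilon^{1/2})d_i.$$
Since $I\le\log(1/\varepsilon)$, downward induction gives $d_0\le2\Lambda^{3L}$.

The root mean square of $h_0$ on $O_1$ is therefore at most $3\Lambda^{3L}\mu_0$. The part of $h_0$ of degree above $4L$ then has root mean square at most $3\Lambda^{-L}\mu_0$ on $O_0$. Finally, $|u-h_0|\le\Lambda^{-L}\mu_0$ on $O_0$. ∎

**Theorem A.4.** *For all small $\varepsilon$ and every $n\in\mathcal N$, there is a continuous family of real functions $w_\omega\in C_c^1(B(x_0,\varepsilon/2))$, indexed by a closed Euclidean ball, with $|w_\omega|\le\varepsilon$, $|\nabla w_\omega|\le1$ and the following property. Let $n_\omega\in\mathcal N$ depend continuously on $\omega$ in $L^\infty$, and suppose that*
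$$n_\omega=n\ \text{ outside }B(x_0,\varepsilon),\qquad\|n_\omega-n-w_\omega\|_\infty\le\varepsilon^7.$$
*Then, for some $\omega$,*
$$\|G(n_\omega)-G(n)\|_\infty\le\exp\big(-(\log1/\varepsilon)^{1+\vartheta}\big).$$

*Proof. Step 1: reduction to finitely many conditions.* Let $E\subset L^2(B_1)$ be spanned by the singular vectors of $\mathsf R$ with singular value at least $\varepsilon^L$. Then
$$\operatorname{dist}(\mathsf Ru,E)\le\varepsilon^L\|u\|\qquad(u\in\mathcal S).\tag{A.8}$$
Let $\pi_m$ be the orthogonal projection onto $\mathcal Y_m$. Lemma A.3 gives $\|e-\pi_me\|\le4\Lambda^{-L}\|e\|$ for $e\in E$. In particular, $\dim E\le(m+1)^2$.

Let $U_1,\dots,U_p$ be a Hilbert–Schmidt orthonormal basis of the symmetric operators with range in $E$. The kernels of $\tilde U_i=\pi_mU_i\pi_m$ belong to the space $\mathcal P_m$ of Appendix B. In the trace norm,
$$\|U_i\|_{\rm tr}\le m+1,\qquad\|U_i-\tilde U_i\|_{\rm tr}\le8(m+1)\Lambda^{-L}.\tag{A.9}$$
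Hence there are linear functionals $\lambda_i$ on $\mathcal P_m$, of norm at most $2$, with $\lambda_i(\tilde U_{i'})=\delta_{ii'}$.

*Step 2: the family.* For each of the $2p$ functionals $\pm\lambda_i$, apply Proposition B.1 $p+1$ times. This gives pairs $(f_s,g_s)$, $0\le s\le p$, each representing that functional. Altogether we need $O(m^{12})$ balls of radius $m^{-5}$, so we can take them all disjoint.

We identify functions with multiplication operators. There is a unit vector $(t_s)\in\mathbb R^{p+1}$ such that $f_i^\pm=\sum_st_sf_s$ satisfies the $p$ linear equations $\operatorname{tr}(f_i^\pm U_{i'})=0$. Put $g_i^\pm=\sum_st_s^2g_s$. By (B.1), the pair $(f_i^\pm,g_i^\pm)$ still represents $\pm\lambda_i$.

For $\omega$ in the closed unit ball of $\mathbb R^p$, write $\omega_i^\pm=\max\{\pm\omega_i,0\}$ and set
$$f_\omega=\sum_{i,\pm}(\omega_i^\pm)^{1/2}f_i^\pm,\qquad g_\omega=\sum_{i,\pm}\omega_i^\pm g_i^\pm.$$
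These functions have $C^1$ norm at most $m^{Cm}$. Using (B.1) again, we get
$$\operatorname{tr}(f_\omega U_i)=0,\qquad\operatorname{tr}\big((g_\omega+f_\omega\Gamma f_\omega)\tilde U_i\big)=\omega_i.\tag{A.10}$$
Define
$$w_\omega(x_0+\varepsilon y)=(k\varepsilon)^{-2}\big(\varepsilon^4f_\omega(y)+\varepsilon^8g_\omega(y)\big).$$
The stated bounds on $w_\omega$ hold because $m^{Cm}=\varepsilon^{-o(1)}$.

*Step 3: the fixed point.* On $L^2(O)$ we have $\|\Gamma\|\le r_0^2/2$. So $\Gamma_n=(1-\Gamma k^2n)^{-1}\Gamma$ is a real symmetric right inverse of $-(\Delta+k^2n)$. The difference $\Gamma_n-\Gamma$ has a uniformly bounded kernel, since $\Gamma$ maps $L^1(O)$ to $L^2(O)$ and $L^2(O)$ to $L^\infty(O)$. Let $\Gamma^\varepsilon$ be the operator on $L^2(B_1)$ with kernel $\varepsilon\Gamma_n(x_0+\varepsilon y,x_0+\varepsilon z)$. Then $\Gamma^\varepsilon=\Gamma+O(\varepsilon)$.

Put $V_\omega=k^2\varepsilon^2\mathsf R(n_\omega-n)=\varepsilon^4f_\omega+\varepsilon^8g_\omega+O(\varepsilon^9)$. The real symmetric operator $T_\omega=V_\omega(1-\Gamma^\varepsilon V_\omega)^{-1}$ satisfies
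$$T_\omega=\varepsilon^4f_\omega+\varepsilon^8(g_\omega+f_\omega\Gamma f_\omega)+O(\varepsilon^9m^{Cm})$$
in operator norm. By (A.9) and (A.10),
$$\varepsilon^{-8}\operatorname{tr}(T_\omega U_i)=\omega_i+O\big(m^{Cm}(\varepsilon+\Lambda^{-L})\big).$$
The continuous map $\omega\mapsto\omega-(\varepsilon^{-8}\operatorname{tr}(T_\omega U_i))_i$ therefore sends the unit ball into itself. Let $\omega$ be a Brouwer fixed point. Then the bilinear form of $T_\omega$ vanishes on $E\times E$, and (A.8) gives
$$\Big|\int_{B_1}(T_\omega\mathsf Ru)\,\mathsf Ru'\Big|\le C\varepsilon^L\|u\|\|u'\|\tag{A.11}$$
for $u,u'\in\mathcal S$. By bilinearity, this extends to complex solutions.

*Step 4: the far field.* Let $u=u_{n_\omega}[e^{ik\theta\cdot x}]$ and $u'=u_n[e^{-ik\theta'\cdot x}]$. The function $u^\circ=u-\Gamma_n(k^2(n_\omega-n)u)$ solves (1.1) in $O$, with uniformly bounded norm. It satisfies $V_\omega\mathsf Ru=T_\omega\mathsf Ru^\circ$. By (A.2) and (A.11),
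$$4\pi(u_{n_\omega}^\infty-u_n^\infty)(\theta',\theta)=\varepsilon\int_{B_1}(T_\omega\mathsf Ru^\circ)\,\mathsf Ru'=O(\varepsilon^{L+1}).\qquad∎$$

## Appendix B. The second Born term

Let $\mathcal P_m$ be the space of real symmetric polynomials $P(y,z)$ that belong to $\mathcal Y_m$ in each variable, with the norm of $L^2(B_1\times B_1)$. Put
$$Q_P(f,f')=\iint\frac{P(y,z)f(y)f'(z)}{4\pi|y-z|}\,dy\,dz.$$
The operator $\Delta^{m+1}$ annihilates the product of a harmonic function and a polynomial of degree at most $m$. Hence, for $\psi\in C_c^\infty$,
$$Q_P(\Delta^{m+1}\psi,f')=0\quad\text{if }\operatorname{supp}\psi\cap\operatorname{supp}f'=\emptyset.\tag{B.1}$$

We also use a standard consequence of the Chebyshev and Markov inequalities. For polynomials of degree $O(m)$, the largest coefficient and the $L^2$ and supremum norms on any ball of radius at least $m^{-6}$ in a fixed bounded set are equivalent, up to factors $m^{Cm}$.

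**Proposition B.1.** *Let $m$ be large, and let $\mathcal O\subset B_{1/2}$ be a union of $1+\dim\mathcal P_m$ disjoint open balls of radius $m^{-5}$. For every linear functional $\lambda$ on $\mathcal P_m$ of norm at most $2$, there are real $f\in\Delta^{m+1}C_c^\infty(\mathcal O)$ and $g\in C_c^\infty(\mathcal O)$, with $C^1$ norms at most $m^{Cm}$, such that*
$$\lambda(P)=Q_P(f,f)+\int g(y)P(y,y)\,dy\qquad\text{for all }P\in\mathcal P_m.\tag{B.2}$$

*Proof.* Fix one of the balls, $\mathfrak B=B(z_0,\varrho)$ with $\varrho=m^{-5}$, and fix $P$ of norm one. Let $\psi$ be the dilate of the standard radial bump $\exp(-1/(1-|y|^2))$ that has support $\overline B_{\varrho/8}$, normalized to have integral one. Then $\|\psi\|_{C^{2m+3}}\le m^{Cm}$. Put
$$\varphi=\Delta^{m+1}\psi,\qquad\varphi_z=\varphi(\cdot-z),\qquad\Theta(z,z')=Q_P(\varphi_z,\varphi_{z'}).$$
By (B.1), $\Theta(z,z')=0$ for $|z-z'|>\varrho/4$. Let $\mu$ be the maximum of $|\Theta|$ over $|z-z_0|\le\varrho/4$ and $|z'-z|\le\varrho/4$. For these points, both $\varphi_z$ and $\varphi_{z'}$ lie in $\Delta^{m+1}C_c^\infty(\mathfrak B)$.

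*Step 1: $\mu\ge m^{-Cm}$.* Write $P=\sum P_{\alpha\alpha'}y^\alpha z^{\alpha'}$, and consider the differential operator
$$\mathcal L=\sum P_{\alpha\alpha'}(i\partial_\xi)^\alpha\circ|\xi|^{-2}\circ(i\partial_\xi)^{\alpha'}$$
on the annulus $1\le|\xi|\le2$. There, the Fourier transform of $\Theta(z,\cdot)$ equals $\hat\varphi\,\mathcal L(\hat\varphi e^{-iz\cdot\xi})$. It is bounded by $\mu$ when $|z-z_0|\le\varrho/4$.

On a fixed complex neighbourhood of the annulus, $\hat\varphi=(-\xi\cdot\xi)^{m+1}\hat\psi$ has modulus at least $C^{-m}$. By Cauchy's estimates, the derivatives of $1/\hat\varphi$ up to order $2m$ are at most $m^{Cm}$ on the annulus.

Write $\mathcal L\circ\hat\varphi=\sum_{|\alpha|\le2m}a_\alpha(\xi)(i\partial_\xi)^\alpha$. We have shown that $|\sum a_\alpha(\xi)z^\alpha|\le C^m\mu$ for $|z-z_0|\le\varrho/4$. Hence $|a_\alpha|\le m^{Cm}\mu$. Applying this operator to $e^{-iz\cdot\xi}/\hat\varphi$ gives, for $|z|\le1$,
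$$\big|P(z+i\partial_\xi,z)|\xi|^{-2}\big|=|\mathcal Le^{-iz\cdot\xi}|\le m^{Cm}\mu.\tag{B.3}$$

Decompose $P(z+w,z)=\sum_{l+2s\le m}|w|^{2s}H_{ls}(w)$, where $H_{ls}$ is harmonic and homogeneous of degree $l$. We use the identity $\Delta^s|\xi|^{-2}=(2s)!\,|\xi|^{-2-2s}$ and Hobson's formula
$$H_{ls}(\partial)\,h(|\xi|^2)=2^lH_{ls}(\xi)\,h^{(l)}(|\xi|^2).$$
They give
$$P(z+i\partial_\xi,z)|\xi|^{-2}=\sum_{l,s}c_{ls}H_{ls}(\xi/|\xi|)\,|\xi|^{-2-2s-l},\qquad|c_{ls}|=(2s)!\,2^l\frac{(s+l)!}{s!}\ge1.$$
Project onto the spherical harmonics of degree $l$, and take the coefficients of the resulting polynomial in $1/|\xi|\in[\frac12,1]$. By (B.3), $\|H_{ls}\|_{L^2(\mathbb S^2)}\le m^{Cm}\mu$, uniformly for $|z|\le1$. Therefore $1=\|P\|\le m^{Cm}\mu$.

*Step 2: radial functions see only the diagonal of $P$.* Put $\mu'=\sup_{B_1}|P(y,y)|$, and let $z\in\mathfrak B$. By Schur orthogonality, the average of $P(z+\mathsf Oy,z+\mathsf Ow)$ over $\mathsf O\in SO(3)$ has the form
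$$\sum_{l\le m}c_l\,|y|^l|w|^l\,\mathsf P_l\Big(\frac{y\cdot w}{|y||w|}\Big),$$
where the $\mathsf P_l$ are the Legendre polynomials. Taking $y=w$ shows that $|\sum c_l|y|^{2l}|\le\mu'$ for $|y|\le1/2$. So $|c_l|\le m^{Cm}\mu'$. Since $\varphi$ is radial, averaging does not change $\Theta(z,z)$. Hence $|\Theta(z,z)|\le m^{Cm}\mu'$.

*Step 3: a positive value.* Take $z,z'$ at which $\mu$ is attained. For a suitable sign, $f=\varphi_z\pm\varphi_{z'}$ satisfies
$$Q_P(f,f)\ge2\mu-m^{Cm}\mu'.$$
If $m^{Cm}\mu'\le\mu$, we use this $f$ and $g=0$. Otherwise $\mu'\ge m^{-Cm}$ by Step 1, and we use $f=0$ and $g(y)=P(y,y)\phi((y-z_0)/\varrho)$.

In both cases, after rescaling, we have $f\in\Delta^{m+1}C_c^\infty(\mathfrak B)$ and $g\in C_c^\infty(\mathfrak B)$ with $C^1$ norms at most one, for which the right side of (B.2) is at least $\kappa_m:=m^{-Cm}$. The constant is independent of $P$ and $\mathfrak B$.

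*Step 4: combining the balls.* For each ball, consider the set of functionals defined by the right side of (B.2), where $(f,g)$ ranges over all pairs as above with $C^1$ norms at most one. By Step 3 and separation, the convex hull of this set contains the open ball of radius $\kappa_m$ in $\mathcal P_m^*$.

We use the colourful Carathéodory theorem [Bár82]: if a point of $\mathbb R^d$ lies in the convex hull of each of $d+1$ sets, then it is a convex combination of one point from each set. Applied to $\kappa_m\lambda/4$, it gives weights $t_i$ and one pair $(f_i,g_i)$ for each ball. By (B.1), the functions
$$f=\sum_i(4t_i/\kappa_m)^{1/2}f_i,\qquad g=\sum_i(4t_i/\kappa_m)\,g_i$$
satisfy (B.2), with the required bounds. ∎

## References

[AS04] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[Bár82] I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.* 40 (1982), 141–152.

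[BCN15] A.-S. Bonnet-Ben Dhia, L. Chesnel and S. A. Nazarov, Non-scattering wavenumbers and far field invisibility for a finite set of incident/scattering directions, *Inverse Problems* 31 (2015), 045006.

[Cas08] I. Castillo, Lower bounds for posterior rates with Gaussian process priors, *Electron. J. Stat.* 2 (2008), 1281–1299.

[FKW] T. Furuya, P.-Z. Kow and J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem with randomly truncated sieve priors.

[FKW24] T. Furuya, P.-Z. Kow and J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem, *Inverse Problems* 40 (2024), 055001.

[GGV00] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, Convergence rates of posterior distributions, *Ann. Statist.* 28 (2000), 500–531.

[GL86] N. Garofalo and F.-H. Lin, Monotonicity properties of variational integrals, $A_p$ weights and unique continuation, *Indiana Univ. Math. J.* 35 (1986), 245–268.

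[GN20] M. Giordano and R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, *Inverse Problems* 36 (2020), 085001.

[GN21] E. Giné and R. Nickl, *Mathematical Foundations of Infinite-Dimensional Statistical Models*, Cambridge University Press, 2021.

[GS] M. Giordano and B. Szabó, On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, arXiv:2612.42746.

[Häh96] P. Hähner, A periodic Faddeev-type solution operator, *J. Differential Equations* 128 (1996), 300–308.

[HH01] P. Hähner and T. Hohage, New stability estimates for the inverse acoustic inhomogeneous medium problem and applications, *SIAM J. Math. Anal.* 33 (2001), 670–685.

[HSY92] B. R. Hunt, T. Sauer and J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992), 217–238.

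[Man01] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001), 1435–1444.
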